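# A Short Proof of the Orthogonal Spectral Clustering Bound for Nondegenerate Popularity Adjusted Block Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Research Goal

A common way to find communities in a graph is to embed its vertices in Euclidean space using eigenvectors of the adjacency matrix. To justify this for every vertex at once, one must control each coordinate of those eigenvectors. This is usually the longest part of the analysis.

Koo [7] studies such embeddings for the Popularity Adjusted Block Model (PABM). He represents the PABM as a Generalized Random Dot Product Graph (GRDPG) and uses the representation to derive Orthogonal Spectral Clustering (OSC). His main result [7, Theorem 4] states that the OSC affinities between different communities are uniformly

$$O_P\Big(\frac{(\log n)^c}{\sqrt{n\rho_n}}\Big)\qquad\text{when } n\rho_n=\omega\{(\log n)^{4c}\}. \tag{1}$$

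Here $\rho_n$ is the sparsity factor. The constant $c>1$ and the implicit hypotheses come from the embedding theory of Rubin-Delanchy et al. [13], on which the result rests: the dimension is fixed, and the latent positions are i.i.d. with a nonsingular second moment matrix.

Our goal is to prove (1) directly. The argument uses Bernstein's inequality and elementary linear algebra, and it quotes no eigenvector perturbation theorem. It needs only a deterministic nondegeneracy condition, (N) below, which the hypotheses of [13] imply. For a fixed number of communities it gives the rate $\sqrt{\log n/(n\rho_n)}$ whenever $n\rho_n/\log n\to\infty$ (Theorem 3).

We also reprove the other theorems of [7]:

- the GRDPG representation, for every PABM (Theorem 1);
- the orthogonality of the communities, for PABMs of full rank (Theorem 2);
- the subspace detection property, under the conditions of the previous paragraph and with popularity vectors bounded away from zero, as in the journal version [8] (Theorem 4).

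### 1.2 Notation

Let $P\in[0,1]^{n\times n}$ be symmetric, with $n\ge3$. We write $A\sim\text{Bernoulli}(P)$ if $A$ is symmetric, has zero diagonal, and has independent entries $A_{ij}\sim\text{Bernoulli}(P_{ij})$ for $i<j$. Set $E=A-P$. The Euclidean and spectral norms are both denoted $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute coordinate of a vector. The standard basis vectors are $e_1,e_2,\dots$. We usually drop the subscript $n$.

## 2 Literature Review

### 2.1 Generative Graph Models

The two models are due to Sengupta and Chen [14] and Rubin-Delanchy et al. [13], respectively.

**Definition 1** (Popularity Adjusted Block Model). *Let $\rho\in(0,1]$. Give each vertex $i$ a label $z_i\in[K]$ and a popularity vector $\lambda_i\in\mathbb R^K$, with all products $\lambda_{iz_j}\lambda_{jz_i}$ in $[0,1]$. The PABM is $A\sim\text{Bernoulli}(P)$ with $P_{ij}=\rho\,\lambda_{iz_j}\lambda_{jz_i}$.*

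**Definition 2** (Generalized Random Dot Product Graph). *Let $I_{p,q}=\text{blockdiag}(I_p,-I_q)$. The GRDPG with signature $(p,q)$, latent positions $Z\in\mathbb R^{n\times(p+q)}$ and sparsity factor $\rho$ is $A\sim\text{Bernoulli}(\rho ZI_{p,q}Z^\top)$.*

The subspace structure of the PABM was studied by Noroozi et al. [12], and its eigenvectors were described in [7, 8, 18].

### 2.2 Entrywise Eigenvector Bounds

For an eigenvector $u$ of $A$, the difficulty is to bound $(Eu)_i$, because $u$ depends on row $i$ of $E$. One approach expands $u$ in powers of $E$ [3]. The approach closest to ours is the leave-one-out method of Abbe et al. [1], presented in textbook form in [4] and extended in [9, 17]. It compares the eigenvectors of $A$, of $P$, and of $n$ auxiliary matrices. The comparisons use the Davis–Kahan theorem and alignment matrices, and they require entrywise control of the auxiliary eigenvectors as well. Bhardwaj and Vu [2] refine the method by using the fact that each auxiliary matrix differs from $A$ in a single row and column. This literature already reaches logarithmic degrees and gives finer expansions than ours, so we do not claim the rate as new.

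We also leave out one vertex, using an identity familiar from the study of eigenvector delocalization [6]. Our simplification is to bound row $i$ of $E$ on the *whole leading eigenspace* of the graph without vertex $i$, relative to $\|\cdot\|_\infty$. Auerbach's classical maximal volume basis makes this possible. We then need only know that $u$ is close to some vector of that space. No eigenvectors have to be matched, and the auxiliary eigenvectors are never estimated.

We use the following form of Bernstein's inequality [15, Theorem 1.4]. If $H_k$ are finitely many independent, centered, symmetric $m\times m$ random matrices with $\|H_k\|\le1$ and $\|\sum_k\mathbb EH_k^2\|\le s$, then for $t>0$,

$$\mathbb P\Big(\Big\|\sum_kH_k\Big\|\ge t\Big)\le 2m\exp\Big(-\frac{t^2}{2s+2t/3}\Big). \tag{2}$$

### 2.3 Subspace Clustering

Given points $g_1,\dots,g_n$ and a parameter $\vartheta>0$, Sparse Subspace Clustering [5, 16] minimizes, for each $i$,

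$$F_i(c)=\frac12\Big\|g_i-\sum_{j\ne i}c_jg_j\Big\|^2+\vartheta\|c\|_1,\qquad c=(c_j)_{j\ne i}. \tag{3}$$

**Definition 3** (Subspace Detection Property). *Points with labels $z_1,\dots,z_n$ have the subspace detection property if, for each $i$, every minimizer of $F_i$ is nonzero and is supported on $\{j:z_j=z_i\}$.*

We follow the convention of Wang and Xu [16], in which the "nonzero columns" of the coefficient matrix are these minimizers. Koo obtains the property from their geometric criterion. We instead delete the unwanted coefficients and compare objective values, a device known from noiseless subspace clustering (see [10]).

## 3 Results

### 3.1 Connecting the PABM to the GRDPG

Order the vertices by label. Let $\Lambda^{(k)}$ be the matrix with rows $\lambda_i^\top$ for $z_i=k$, and set

$$X=\text{blockdiag}(\Lambda^{(1)},\dots,\Lambda^{(K)}),\qquad p=\frac{K(K+1)}2,\qquad q=\frac{K(K-1)}2.$$

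**Theorem 1** ([7, Theorems 1 and 2]). *There is an orthogonal $K^2\times K^2$ matrix $U$, depending only on $K$, such that every PABM with $K$ communities satisfies $P=\rho\,(XU)I_{p,q}(XU)^\top$. Thus it is the GRDPG with signature $(p,q)$ and latent positions $XU$.*

*Proof.* Identify $\mathbb R^{K^2}$ with the $K\times K$ matrices, read row by row. Row $i$ of $X$ is then $M_i=e_{z_i}\lambda_i^\top$, and $P_{ij}=\rho\langle M_i,M_j^\top\rangle$. Transposition acts as $+1$ on the $p$-dimensional space of symmetric matrices. It acts as $-1$ on the orthogonal complement, the $q$-dimensional space of skew-symmetric matrices. Take orthonormal bases of these two spaces as the columns of $U$. □

The permutation matrix analyzed in [7] is the matrix of transposition, also known as the commutation matrix [11].

**Example** ($K=2$). *Use the coordinates $M_{11}$, $M_{22}$ and $(M_{12}\pm M_{21})/\sqrt2$. The latent position of vertex $i$ is $(\lambda_{i1},0,\lambda_{i2}/\sqrt2,\lambda_{i2}/\sqrt2)$ if $z_i=1$, and $(0,\lambda_{i2},\lambda_{i1}/\sqrt2,-\lambda_{i1}/\sqrt2)$ if $z_i=2$.*

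We call the PABM *nondegenerate with constant $\kappa>0$* if

$$X^\top X\succeq\kappa nI. \tag{N}$$

In the i.i.d. setting of [13], $X^\top X/n$ converges almost surely to a positive definite matrix. Hence, for some fixed $\kappa$, (N) almost surely holds for all large $n$. Our results apply to that setting by conditioning on the latent positions.

Let $P=VDV^\top$ be the spectral decomposition restricted to the nonzero eigenvalues, and let $B=nVV^\top$.

**Theorem 2** (cf. [7, Theorem 3]). *If $X$ has rank $K^2$, then $P$ has $p$ positive and $q$ negative eigenvalues, and $B_{ij}=0$ whenever $z_i\ne z_j$. Under (N), each nonzero eigenvalue of $P$ has modulus at least $\kappa n\rho$.*

*Proof.* Write $XU=QS$, where $Q$ has orthonormal columns and $S$ is square and invertible. Then $P=Q(\rho SI_{p,q}S^\top)Q^\top$. The middle factor has signature $(p,q)$ by Sylvester's law of inertia. Since $S$ and $X$ have the same singular values, (N) makes the singular values of this factor at least $\kappa n\rho$. Finally, $P$ and $X$ have the same column space, so $VV^\top=X(X^\top X)^{-1}X^\top$, which is block diagonal. □

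*Remark.* The rank hypothesis, implicit in [7], cannot simply be omitted. If every $\lambda_{ik}=1$, then every $B_{ij}=1$.

### 3.2 Orthogonal Spectral Clustering

> **Algorithm 1:** Orthogonal Spectral Clustering [7].
>
> 1. Form $\hat V$ from orthonormal eigenvectors of $A$ for its $p$ largest and $q$ smallest eigenvalues.
> 2. Set $\hat B=n\hat V\hat V^\top$.
> 3. Split the vertices into $K$ groups using the affinities $|\hat B_{ij}|$.

The following lemma is the only probabilistic step. It assumes nothing about the eigenvectors of $P$ or the gaps between its eigenvalues.

**Lemma 1.** *Let $A\sim\text{Bernoulli}(P)$, where $P$ has rank $d\ge1$ and entries in $[0,\rho]$, and $n\rho\ge\log n$. Put $\tau=6\sqrt{n\rho\log n}$. With probability at least $1-4n^{-2}$, we have $\|E\|\le\tau$ and*

$$\|Eu\|_\infty\le7d\tau\|u\|_\infty\qquad\text{whenever } Au=\mu u \text{ with } |\mu|\ge2\tau.$$

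*Proof.* For each $i$, let $J_i=I-e_ie_i^\top$ and $A^{(i)}=J_iAJ_i$. Let $S_i$ be the span of $d$ orthonormal eigenvectors of $A^{(i)}$ whose eigenvalues are largest in modulus. Among vectors of $S_i$ with $\|\cdot\|_\infty\le1$, choose $w_{i1},\dots,w_{id}$ spanning a parallelepiped of maximal volume. Then

$$w=\sum_ka_kw_{ik}\quad\Longrightarrow\quad|a_k|\le\|w\|_\infty\ \text{ for all } k, \tag{4}$$

because for $w\neq0$, replacing $w_{ik}$ by $w/\|w\|_\infty$ multiplies the volume by $|a_k|/\|w\|_\infty$. Make all these choices as functions of $A^{(i)}$, so that they are independent of row $i$ of $E$.

Take $s=n\rho$ and $t=5\tau/6\le5n\rho$ in (2), so that its right side is at most $2mn^{-4}$. Apply this to the matrix $\sum_{i<j}E_{ij}(e_ie_j^\top+e_je_i^\top)$. Apply it also, conditionally on $A^{(i)}$, to each of the $nd$ scalars $\sum_{j\ne i}E_{ij}(w_{ik})_j$. In each case the diagonal of $E$ adds at most $\rho\le\tau/6$. Hence, except with probability $2(d+1)n^{-3}\le4n^{-2}$, we have $\|E\|\le\tau$ and $|(Ew_{ik})_i|\le\tau$ for all $i,k$. On this event, (4) gives

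$$|(Ew)_i|\le d\tau\|w\|_\infty\qquad\text{for all } i \text{ and all } w\in S_i. \tag{5}$$

Now let $Au=\mu u$ with $|\mu|\ge2\tau$, and fix $i$. Applying $J_i$ to the eigenvector equation gives

$$(\mu I-A^{(i)})J_iu=u_i\,J_iAe_i.$$

The right side has norm at most $(\|E\|+\rho\sqrt n)|u_i|\le2\tau|u_i|$. The matrix $A^{(i)}$ is within $\tau$ of $J_iPJ_i$, which has rank at most $d$. By Weyl's inequality, its eigenvalues on the invariant subspace $S_i^\perp$ lie in $[-\tau,\tau]$, at distance at least $\tau$ from $\mu$. So the component of $J_iu$ in $S_i^\perp$ has norm at most $2|u_i|$.

Since $u=J_iu+u_ie_i$, we can therefore write $u=w+h$ with $w\in S_i$ and $\|h\|\le3\|u\|_\infty$. In particular $\|w\|_\infty\le4\|u\|_\infty$. By (5),

$$|(Eu)_i|\le d\tau\|w\|_\infty+\|E\|\,\|h\|\le7d\tau\|u\|_\infty.\qquad\square$$

**Theorem 3** (Main theorem; cf. [7, Theorem 4]). *Suppose that the PABM satisfies (N) and that*

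$$\varepsilon:=\frac{84K^2}{\kappa}\sqrt{\frac{\log n}{n\rho}}\le\frac12.$$

*Then, with probability at least $1-4n^{-2}$,*

$$\max_{i,j}|\hat B_{ij}-B_{ij}|\le\frac{28K^2}{\kappa^2}\,\varepsilon. \tag{6}$$

*In particular, suppose that $K$ and $\kappa$ are fixed, (N) holds for all large $n$, and $n\rho_n/\log n\to\infty$. Then, almost surely,*

$$\max_{z_i\ne z_j}|\hat B_{ij}|=O\bigg(\sqrt{\frac{\log n}{n\rho_n}}\bigg)\longrightarrow0,$$

*which gives (1) for every $c\ge1/2$.*

*Proof.* Put $d=K^2$ and $\sigma=\kappa n\rho$, so that $\varepsilon=14d\tau/\sigma$. Theorem 2 gives $\sigma\le\|P\|\le n\rho$, so $\kappa\le1$, and $\varepsilon\le1/2$ then forces $n\rho\ge\log n$. We work on the event of Lemma 1.

Write $A\hat V=\hat V\hat D$. By Theorem 2 and Weyl's inequality, each diagonal entry of $\hat D$ has modulus at least $\sigma-\tau\ge\sigma/2\ge2\tau$. Split

$$\hat V=Y+R,\qquad Y=P\hat V\hat D^{-1},\qquad R=E\hat V\hat D^{-1}.$$

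Let $u=y+r$ be a column of this identity, and put $b=2\rho\sqrt n/\sigma=2/(\kappa\sqrt n)$. The rows of $P$ have norm at most $\rho\sqrt n$, so $\|y\|_\infty\le b$. Lemma 1 gives $\|r\|_\infty\le\varepsilon\|u\|_\infty$. Since $\varepsilon\le1/2$, it follows that $\|u\|_\infty\le2b$ and $\|r\|_\infty\le2\varepsilon b$. Therefore every entry of

$$\hat V\hat V^\top-YY^\top=R\hat V^\top+YR^\top$$

has modulus at most $6d\varepsilon b^2$.

The columns of $Y$ lie in the column space of $P$, so $Y=VW$ for a $d\times d$ matrix $W$. Since $\|VW-\hat V\|=\|R\|\le2\tau/\sigma\le\varepsilon$, the singular values of $W$ lie in $[1-\varepsilon,1+\varepsilon]$. Hence $\|WW^\top-I\|\le3\varepsilon$. The rows of $V=PVD^{-1}$ have norm at most $b/2$. Therefore every entry of

$$YY^\top-VV^\top=V(WW^\top-I)V^\top$$

has modulus at most $\varepsilon b^2$.

Adding the two bounds gives $|\hat B_{ij}-B_{ij}|\le7d\varepsilon nb^2$, which is (6). The last assertion follows from Theorem 2 and the Borel–Cantelli lemma. □

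### 3.3 Sparse Subspace Clustering

**Theorem 4** (cf. [7, Theorem 5]). *Fix $K$, $\kappa>0$, $a>0$ and $\vartheta\in(0,a\sqrt\kappa)$. Suppose that $n\rho_n/\log n\to\infty$ and that, for all large $n$, (N) holds and $\min_i\|\lambda_i\|\ge a$. Then almost surely, for all sufficiently large $n$, the rows of $\sqrt n\,\hat V$ have the subspace detection property with parameter $\vartheta$.*

*Proof.* The rows $g_i$ of $\sqrt n\,\hat V$ have Gram matrix $\hat B$. By (6) and the Borel–Cantelli lemma, $\delta:=\max_{i,j}|\hat B_{ij}-B_{ij}|\to0$ almost surely. All estimates below are uniform in $i$.

Theorem 1 and (N) give

$$\rho\sqrt{\kappa n}\,a\le\|Pe_i\|\le n\rho\,\|V^\top e_i\|.$$

Together with the bound $b/2$ on the rows of $V$, this yields $\kappa a^2\le B_{ii}\le\kappa^{-2}$.

*Minimizers are nonzero.* Since $\hat B^2=n\hat B$,

$$\max_{j\ne i}\hat B_{ij}^2\ge\frac1n\sum_{j\ne i}\hat B_{ij}^2=\hat B_{ii}-\frac{\hat B_{ii}^2}{n}\ge\kappa a^2-o(1).$$

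So for large $n$, some $j\ne i$ has $|\hat B_{ij}|>\vartheta$. Starting from $c=0$, a small change of $c_j$ with the sign of $\hat B_{ij}$ decreases $F_i$.

*Minimizers stay in the community.* Let $c$ minimize $F_i$. Then $\|c\|_1\le F_i(0)/\vartheta=\hat B_{ii}/(2\vartheta)=O(1)$. Write $c=c'+c''$, where $c'$ keeps the coordinates with $z_j=z_i$. Inner products between points of different communities have modulus at most $\delta$, so expanding the square in (3) gives

$$0\ge F_i(c)-F_i(c')\ge\big(\vartheta-\delta(1+\|c\|_1)\big)\|c''\|_1.$$

The factor in parentheses is positive for large $n$. Hence $c''=0$. □

*Remark.* The lower bound on $\|\lambda_i\|$ is unstated in [7] and is a standing assumption in [8]. Some such condition is needed: a vertex with $\lambda_i=0$ is isolated, so for large $n$ it has $g_i=0$ and its minimizer is zero. The threshold for $n$ in Theorem 4 is random, as it must be when every graph has positive probability.

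## 4 Summary

The GRDPG representation of the PABM is the splitting of a matrix into its symmetric and skew-symmetric parts. For nondegenerate models, the OSC bound follows from one further observation. An eigenvector $u$ with a large eigenvalue lies within $3\|u\|_\infty$ of a $K^2$-dimensional space that is independent of the edges at vertex $i$, and row $i$ of the noise is small on all of that space.

Like the theorems of [7], ours make no claim about the final partitioning step of either algorithm. That step needs further assumptions, because entries of $B$ can also vanish within a community [18, Example 1].

## References

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48(3), 2020. arXiv:1709.09565.

[2] A. Bhardwaj and V. Vu. Matrix perturbation: Davis–Kahan in the infinity norm, 2023. arXiv:2304.00328.

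[3] J. Cape, M. Tang, and C. E. Priebe. Signal-plus-noise matrix models: eigenvector deviations and fluctuations. *Biometrika*, 106(1), 2019.

[4] Y. Chen, Y. Chi, J. Fan, and C. Ma. Spectral methods for data science: a statistical perspective. *Foundations and Trends in Machine Learning*, 14(5), 2021.

[5] E. Elhamifar and R. Vidal. Sparse subspace clustering. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2009.

[6] L. Erdős, B. Schlein, and H.-T. Yau. Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Annals of Probability*, 37(3), 2009.

[7] J. Koo. *Community Detection Methods for Random Dot Product Graphs and Generalized Random Dot Product Graphs*. Dissertation proposal, Indiana University.

[8] J. Koo, M. Tang, and M. W. Trosset. Popularity adjusted block models are generalized random dot product graphs. *Journal of Computational and Graphical Statistics*, 32(1), 2023. arXiv:2109.04010.

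[9] L. Lei. Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices, 2019. arXiv:1909.04798.

[10] C. Lu, J. Feng, Z. Lin, T. Mei, and S. Yan. Subspace clustering by block diagonal representation, 2018. arXiv:1805.09243.

[11] J. R. Magnus and H. Neudecker. The commutation matrix: some properties and applications. *Annals of Statistics*, 7(2), 1979.

[12] M. Noroozi, R. Rimal, and M. Pensky. Estimation and clustering in popularity adjusted block model. *Journal of the Royal Statistical Society, Series B*, 83(2), 2021.

[13] P. Rubin-Delanchy, J. Cape, M. Tang, and C. E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. *Journal of the Royal Statistical Society, Series B*, 84(4), 2022. arXiv:1709.05506.

[14] S. Sengupta and Y. Chen. A block model for node popularity in networks with community structure. *Journal of the Royal Statistical Society, Series B*, 80(2), 2018.

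[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

[16] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *Journal of Machine Learning Research*, 17(12), 2016.

[17] F. Xie. Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals, 2021. arXiv:2106.09840.

[18] Q. Yuan, B. Liu, D. Li, and L. Xue. Strongly consistent community detection in popularity adjusted block models, 2025. arXiv:2506.07224.
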